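\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}

\title{Privacy by Reflection: A Short Proof for the\\ Generalized Gaussian Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Generalized Gaussian (GG) mechanism perturbs each coordinate of a query with noise of density proportional to $e^{-|x/s|^\beta}$, where $\beta\ge1$ and $s$ is $\sigma$ times the $\ell_\beta$ sensitivity. Rinberg, Shumailov, Singhal, Cummings and Papernot showed that for every $\delta>0$ it is $(\epsilon,\delta)$-differentially private for some finite $\epsilon$.

We derive this theorem, in every dimension, from one inequality between real numbers. The proof uses no divergence, tail bound, derivative or composition theorem. For $\beta\le2$, the same lines give $\epsilon=2\sigma^{-\beta}+\log(1/\delta)$ for all queries in all dimensions at once. For $\beta>2$, we show that no dimension-free value of $\epsilon$ exists.
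\end{abstract}

\section{Introduction}

Differential privacy (DP) limits how much a released statistic or trained model can reveal about one person's data. It is most often achieved by adding Laplace or Gaussian noise. These are the cases $\beta=1$ and $\beta=2$ of the Generalized Gaussian (GG) Mechanism, whose noise has density proportional to $e^{-|x/s|^\beta}$ in each coordinate.

\citet{rinberg} study this family for private machine learning. The basis of their study is their Theorem~1: given a shape $\beta\ge1$, a noise multiplier $\sigma>0$ and any $\delta>0$, the mechanism is $(\epsilon,\delta)$-DP for some finite $\epsilon$. The statement does not mention the output dimension $d$, so it has two readings. In the \emph{fixed-dimension} reading, $\epsilon$ may depend on $d$. In the \emph{uniform} reading, one $\epsilon$ serves every $d$. The difference matters in learning, where $d$ is the number of model parameters.

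We give one short argument that proves the first reading for all $\beta$, and the second for every $\beta$ for which it is true. Let $p$ and $q$ be the output densities on neighboring databases, centered at $0$ and $\mu$. We introduce a third GG density $r$, centered at the reflected point $-\mu$. Comparing exponents shows that $p^2\le(e^\epsilon q)(\delta r)$ everywhere. Hence $p\le e^\epsilon q+\delta r$, and integrating over an event gives the definition of DP.

\subsection{Related Work}

\citet{liu} defined the GG Mechanism with $\ell_\beta$ sensitivity and gave sufficient conditions for privacy at integer $\beta$. \citet[Appendix~C]{rinberg} treat real $\beta$ by splitting a R\'enyi divergence integral into three intervals, studying the exponent on each, and applying the conversion theorem of \citet{mironov}. That calculation concerns scalar outputs. \citet{vinterbo} gives an exact privacy condition for scalar outputs.

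The simplest earlier argument we know for vector outputs is \emph{truncation}. One chooses a ball that contains the noise with probability $1-\delta$, bounds the privacy loss inside it, and charges the complement to $\delta$. \citet[Section~3.6]{zhang} carry this out with a Gamma tail bound. Truncation is also short, but it yields $\epsilon$ of order $d^{1-1/\beta}$, so for $\beta>1$ it proves only the fixed-dimension reading, even for Gaussian noise. The usual way to do better is to estimate moments of the $d$ summands of the privacy loss and apply a concentration inequality, as \citet{ganesh} do for counting queries and even $\beta\ge4$. Our proof needs neither the truncation nor these estimates.

Two papers approach the uniform reading by reducing to $d=1$. The reduction of \citet{vinterbo} was withdrawn in an update to that paper. The reduction of \citet[Appendix~B.2]{rinberg}, for $\beta\le2$, treats all shifts of equal $\ell_\beta$ norm as equivalent, which fails for $\beta\ne2$ \citep[Proposition~3.4]{zhang}. We know of no valid earlier proof of the uniform reading for $1<\beta<2$.

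Our ingredients have precedents. For $\beta\le2$, our scalar inequality is one of Clarkson's inequalities \citep{clarkson}. \citet[Proposition~2.11]{agapiou} use a closely related symmetry argument to bound the GG measure of a shifted ball, independently of dimension. For $\beta=2$, the reflected density is what appears on completing the square in the Gaussian R\'enyi divergence, and our last step is a pointwise form of the order-two conversion to DP; see \citet{mironov} for both. The obstruction of order $d^{1-2/\beta}$ for $\beta>2$ is familiar from randomized smoothing \citep{blum,kumar}.

\subsection{Our Contributions}

\begin{enumerate}
\item \textbf{A short proof of privacy:} Section~\ref{s.mech} proves that the GG Mechanism is DP for all $\beta\ge1$ and all $d$, with an explicit, dimension-free $\epsilon$ when $\beta\le2$ (Theorem~\ref{thm.main}).
\item \textbf{R\'enyi guarantees:} Moving the center of $r$ bounds the R\'enyi divergence of every order (Proposition~\ref{prop.rdp}). So the shorter route also recovers the intermediate lemma of the original proof.
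\item \textbf{Limits of dimension independence:} The uniform reading is false for $\beta>2$ (Proposition~\ref{prop.dim}). For $1<\beta<2$ it is true, but the exact reduction to one dimension is false (Proposition~\ref{prop.onehot}).
\end{enumerate}

The second and third items are supplements. The proof of Theorem~\ref{thm.main} uses neither of them, and invokes no cited result.

\section{Preliminaries}

\subsection{Differential Privacy}

We write $D\sim D'$ when the databases $D,D'\in\mathcal D$ differ in one record.

\begin{definition}[Differential privacy; see \citealp{dworkroth}]
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if every pair $D\sim D'$ and every measurable set $S$ satisfy
\[
\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta .
\]
\end{definition}

\begin{definition}[$\ell_\beta$ sensitivity]
For $f:\mathcal D\to\R^d$, set $\Delta=\sup_{D\sim D'}\|f(D)-f(D')\|$, where $\|x\|^\beta=\sum_i|x_i|^\beta$.
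\end{definition}

All norms below are $\ell_\beta$ norms. All queries have $0<\Delta<\infty$, so that the noise distribution is defined.

\subsection{R\'enyi Differential Privacy}

The following notion is needed only in Section~\ref{s.account}.

\begin{definition}[\citealp{mironov}]
For $\alpha>1$, a mechanism is $(\alpha,\rho)$-RDP if its output densities $p,q$ on any $D\sim D'$ satisfy $\int p^\alpha q^{1-\alpha}\le e^{(\alpha-1)\rho}$.
\end{definition}

\citet{mironov} shows that at a fixed order $\alpha$ the parameters $\rho$ add under adaptive composition, and that $(\alpha,\rho)$-RDP implies $(\rho+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP for $0<\delta<1$.

\section{Generalized Gaussian Mechanism and Privacy Guarantees}

Section~\ref{s.mech} defines the mechanism and contains the whole proof of its privacy. Section~\ref{s.account} states the supplementary results, whose proofs are in Appendix~\ref{app}.

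\subsection{Generalized Gaussian Mechanism}\label{s.mech}

\begin{definition}[GG Mechanism; \citealp{liu,rinberg}]
Let $\mathcal N_\beta(0,s)$ be the distribution on $\R$ with density proportional to $e^{-|x/s|^\beta}$. The mechanism $GG_{\beta,\sigma}(f,D)$ returns $f(D)+(Y_1,\dots,Y_d)$, where the $Y_i\sim\mathcal N_\beta(0,\sigma\Delta)$ are independent.
\end{definition}

\begin{theorem}\label{thm.main}
Let $\beta\ge1$, $\sigma>0$, $\delta>0$ and $d\ge1$. There is a finite $\epsilon$ for which $GG_{\beta,\sigma}(f,\cdot)$ is $(\epsilon,\delta)$-DP for every $f:\mathcal D\to\R^d$. If $\beta\le2$ and $\delta\le1$, then $\epsilon=2\sigma^{-\beta}+\log(1/\delta)$ works for every $d$.
\end{theorem}

\begin{proof}
We may assume $\delta\le1$. Fix $D\sim D'$. After subtracting $f(D)$ from both outputs and dividing by $\sigma\Delta$, their densities are
\begin{equation}\label{eq.pq}
p(x)=c\,e^{-\|x\|^\beta},\qquad q(x)=c\,e^{-\|x-\mu\|^\beta},\qquad\text{where }\|\mu\|^\beta\le\sigma^{-\beta}.
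\end{equation}

There are constants $\theta\in(0,1]$ and $K\ge0$, depending only on $\beta$, such that
\begin{equation}\label{eq.key}
|x-m|^\beta+\theta|x+m|^\beta\le2|x|^\beta+K|m|^\beta\qquad\text{for all }x,m\in\R.
\end{equation}
For $\beta\le2$, take $\theta=1$ and $K=2$. Since $u\mapsto u^{\beta/2}$ is concave and subadditive, the left side is at most $2(x^2+m^2)^{\beta/2}\le2|x|^\beta+2|m|^\beta$. For $\beta>2$, take $\theta=\frac12$. The case $m=0$ is clear, and otherwise we scale to $m=1$. The function $|x-1|^\beta+\frac12|x+1|^\beta-2|x|^\beta$ is continuous and is negative for large $|x|$, so it has an upper bound $K$.

Let $r(x)=c\,\theta^{d/\beta}e^{-\theta\|x+\mu\|^\beta}$. This is $p$ rescaled and shifted, so it is a probability density. Set
\begin{equation}\label{eq.eps}
\epsilon=K\sigma^{-\beta}+\frac d\beta\log\frac1\theta+\log\frac1\delta .
\end{equation}
Summing \eqref{eq.key} over the coordinates of $x$ and $\mu$ gives
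\[
\bigl(e^\epsilon q(x)\bigr)\bigl(\delta r(x)\bigr)
=c^2\exp\bigl(K\sigma^{-\beta}-\|x-\mu\|^\beta-\theta\|x+\mu\|^\beta\bigr)\ge p(x)^2 .
\]
One of the two factors on the left is therefore at least $p(x)$, so $p\le e^\epsilon q+\delta r$. Integrating over any measurable $S$ gives $\int_Sp\le e^\epsilon\int_Sq+\delta$.
\end{proof}

\paragraph{Parametrization.}
\citet{rinberg} write the density of $\mathcal N_\beta(0,s)$ as $e^{-|x/s|^\beta}$ in their privacy proof and as $e^{-|x|^\beta/s}$ in their definition. The proof above covers the second convention as well: divide the outputs by $(\sigma\Delta)^{1/\beta}$, and replace $\sigma^{-\beta}$ by $\Delta^{\beta-1}/\sigma$ throughout. Under that convention $\epsilon$ must depend on $\Delta$ when $\beta>1$, because the normalized shift is unbounded as $\Delta\to\infty$.

\subsection{Privacy Accounting and the Role of Dimension}\label{s.account}

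Centering $r$ at $-(\alpha-1)\mu$ instead of $-\mu$ gives a R\'enyi guarantee.

\begin{proposition}\label{prop.rdp}
For all $\beta\ge1$, $\sigma>0$, $\alpha>1$ and $d\ge1$, the mechanism $GG_{\beta,\sigma}$ on $\R^d$ is $(\alpha,\rho)$-RDP for some finite $\rho$. If $\beta\le2$, then $\rho=\alpha(\alpha-1)^{\beta/2-1}\sigma^{-\beta}$ works for every $d$.
\end{proposition}

At $\beta=2$ this is the exact Gaussian value. For $\beta\le2$, it shows that $T$ adaptive uses of the mechanism, as in private gradient descent, are $(T\rho+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP whatever the size of the model.

The restriction $\beta\le2$ in the last sentence of Theorem~\ref{thm.main} cannot be removed. For larger $\beta$, the same proof with $\theta$ closer to $1$ gives the correct order of growth in $d$.

\begin{proposition}\label{prop.dim}
Fix $\beta>2$, $\sigma>0$ and $0<\delta<1$. The least $\epsilon\ge0$ for which $GG_{\beta,\sigma}(f,\cdot)$ is $(\epsilon,\delta)$-DP for all $f:\mathcal D\to\R^d$ is $\Theta(d^{1-2/\beta})$ as $d\to\infty$.
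\end{proposition}

Finally, a dimension-free bound does not mean that the exact guarantee is that of the scalar mechanism. For $p,q$ as in \eqref{eq.pq}, define the privacy curve $\delta_\mu(\epsilon)=\int(p-e^\epsilon q)_+$. It is the least $\delta$ such that $\int_Sp\le e^\epsilon\int_Sq+\delta$ for all $S$.

\begin{proposition}\label{prop.onehot}
Let $1<\beta<2$ and $\tau>0$. The shifts $\mu=(\tau,0)$ and $\nu=2^{-1/\beta}(\tau,\tau)$ have the same $\ell_\beta$ norm, but $\delta_\nu(\epsilon)>\delta_\mu(\epsilon)$ for some $\epsilon\ge0$.
\end{proposition}

Thus accounting with a one-hot shift, as in \citet[Appendix~B.2]{rinberg}, can understate the privacy loss. We make no claim about the size of the gap at the parameters of their experiments.

\section{Conclusion}

Privacy of the GG Mechanism follows from comparing the output density with two others, placed on opposite sides of it. The comparison holds at every point, so no exceptional event has to be estimated. The dimension enters only through the normalization of the third density, and it drops out when $\beta\le2$.

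We have not optimized constants, and \eqref{eq.eps} does not replace a tight numerical accountant. Building one for $1<\beta<2$ calls for identifying the worst shift in the $\ell_\beta$ ball, which we leave open.

\appendix

\section{Omitted Privacy Proofs}\label{app}

This appendix proves the three propositions of Section~\ref{s.account}. We keep the normalization \eqref{eq.pq}.

\subsection{R\'enyi Guarantees of Every Order}

\begin{proof}[Proof of Proposition~\ref{prop.rdp}]
Put $a=\alpha-1$. Take $\theta=1$ for $\beta\le2$ and $\theta=\frac12$ for $\beta>2$. We claim that for some $K_\alpha\ge0$,
\begin{equation}\label{eq.keyalpha}
a|x-m|^\beta+\theta|x+am|^\beta\le\alpha|x|^\beta+K_\alpha|m|^\beta\qquad\text{for all }x,m\in\R.
\end{equation}
For $\beta\le2$, use the identity $\frac a\alpha(x-m)^2+\frac1\alpha(x+am)^2=x^2+am^2$. Concavity bounds the left side of \eqref{eq.keyalpha} by $\alpha(x^2+am^2)^{\beta/2}$, and subadditivity gives $K_\alpha=\alpha a^{\beta/2}$. For $\beta>2$ we have $a+\theta<\alpha$, so the scaling and continuity argument for \eqref{eq.key} applies unchanged.

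Summing \eqref{eq.keyalpha} over coordinates gives
\[
p(x)^\alpha q(x)^{1-\alpha}=c\,e^{a\|x-\mu\|^\beta-\alpha\|x\|^\beta}\le e^{K_\alpha\sigma^{-\beta}}\,c\,e^{-\theta\|x+a\mu\|^\beta}.
\]
The right side integrates to $e^{K_\alpha\sigma^{-\beta}}\theta^{-d/\beta}$. So we may take $\rho=\frac1a\bigl(K_\alpha\sigma^{-\beta}+\frac d\beta\log\frac1\theta\bigr)$.
\end{proof}

\subsection{Dependence on Dimension for $\beta>2$}

\begin{proof}[Proof of Proposition~\ref{prop.dim}]
\emph{Upper bound.} The proof of Theorem~\ref{thm.main} gives \eqref{eq.eps} for any pair $(\theta,K)$ satisfying \eqref{eq.key}. Take $\theta=1-\eta$ with $\eta=\frac12d^{-2/\beta}$, and write $u=|x+1|$. On $[x-1,x+1]$, the second derivative of $|\cdot|^\beta$ is at most $\beta^2(u+2)^{\beta-2}$. Hence
\[
|x-1|^\beta+\theta|x+1|^\beta-2|x|^\beta\le\beta^2(u+2)^{\beta-2}-\eta u^\beta .
\]
Let $u_0=(\beta^22^{\beta-2}/\eta)^{1/2}$, which is at least $2$. For $u\ge u_0$, the right side is at most $\beta^2(2u)^{\beta-2}-\eta u^\beta\le0$. For $u\le u_0$, it is at most $\beta^2(2u_0)^{\beta-2}$. So \eqref{eq.key} holds with $K=O(\eta^{1-\beta/2})=O(d^{1-2/\beta})$. Also $d\log(1/\theta)\le2d\eta=d^{1-2/\beta}$, and \eqref{eq.eps} gives $\epsilon=O(d^{1-2/\beta})$.

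\emph{Lower bound.} Let $f$ repeat one counting query in all $d$ coordinates, so that $\Delta=d^{1/\beta}$. When the count increases by one, the normalized shift is $\mu=\sigma^{-1}d^{-1/\beta}(1,\dots,1)$. Its coordinates sum to $w=\sigma^{-1}d^{1-1/\beta}$.

Let $Z_1,\dots,Z_d$ be independent draws from $\mathcal N_\beta(0,1)$, and put $\gamma=\Pr[\sum_iZ_i\ge w/2]$. By symmetry, the set $S=\{x:\sum_ix_i\le w/2\}$ has $\int_Sp=1-\gamma$ and $\int_Sq=\gamma$. So $(\epsilon,\delta)$-DP forces $e^\epsilon\ge(1-\delta)/\gamma-1$.

Since $\beta>2$, the constant $B=\mathbb E e^{Z_1^2}\ge1$ is finite, and $\mathbb EZ_1^{2k}\le k!\,B^k$ for all $k\ge0$. The odd moments vanish and $(2k)!\ge(k!)^2$, so $\mathbb Ee^{\lambda Z_1}\le e^{B\lambda^2}$. Markov's inequality with $\lambda=w/(4Bd)$ gives
\[
\gamma\le e^{Bd\lambda^2-\lambda w/2}=\exp\Bigl(-\frac{d^{1-2/\beta}}{16B\sigma^2}\Bigr).
\]
Therefore $\epsilon=\Omega(d^{1-2/\beta})$.
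\end{proof}

\subsection{One-Hot Shifts for $1<\beta<2$}

\begin{proof}[Proof of Proposition~\ref{prop.onehot}]
Suppose that $\delta_\nu(\epsilon)\le\delta_\mu(\epsilon)$ for all $\epsilon\ge0$. For any shift $\xi$, the map $x\mapsto\xi-x$ exchanges $p$ and $q$, which gives $\delta_\xi(-\epsilon)=1-e^{-\epsilon}+e^{-\epsilon}\delta_\xi(\epsilon)$. So the assumed inequality holds for all real $\epsilon$. By Tonelli's theorem, for any shift $\xi$ and any $\alpha>1$,
\[
\int p^\alpha q^{1-\alpha}=\alpha(\alpha-1)\int_\R\delta_\xi(\epsilon)\,e^{(\alpha-1)\epsilon}\,d\epsilon .
\]
The left side factors over coordinates. Write $M(s)$ for its value in dimension one with shift $s$, and put $t=2^{-1/\beta}\tau$. It follows that
\begin{equation}\label{eq.contra}
M(t)^2\le M(\tau)\qquad\text{for every }\alpha>1 .
\end{equation}

We show that \eqref{eq.contra} fails for large $\alpha$. Put $a=\alpha-1$ and $h(u)=a|u+1|^\beta-(a+1)|u|^\beta$. Then $h(u)\sim-|u|^\beta$ as $|u|\to\infty$, $h(u)\le h(|u|)$, and $h'(0)>0$. So $h$ attains its maximum $H$ at some $u_*>0$. Let $c_1$ be the normalizing constant in dimension one. For $s>0$, the substitution $x=-su$ gives
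\[
M(s)=c_1s\,e^{Hs^\beta}I(s),\qquad I(s)=\int_\R e^{-s^\beta(H-h(u))}\,du<\infty .
\]
Since $2t^\beta=\tau^\beta$ and $I(t)\ge I(\tau)$,
\[
\frac{M(t)^2}{M(\tau)}\ge\frac{c_1t^2}{\tau}\,I(t).
\]

It remains to show that $I(t)\to\infty$ as $a\to\infty$. The equation $h'(u_*)=0$ reads $(1+1/u_*)^{\beta-1}=1+1/a$, so $u_*\sim(\beta-1)a$. For $u\ge u_*$, the mean value theorem gives
\[
-h''(u)=\beta(\beta-1)\Bigl[u^{\beta-2}+a\bigl(u^{\beta-2}-(u+1)^{\beta-2}\bigr)\Bigr]\le2\bigl(u_*^{\beta-2}+au_*^{\beta-3}\bigr)=:\kappa .
\]
Here $\kappa=O(a^{\beta-2})\to0$, because $\beta<2$. By Taylor's theorem, $H-h(u_*+v)\le\kappa v^2/2$ for $v\ge0$. Thus $I(t)\ge\int_0^\infty e^{-t^\beta\kappa v^2/2}\,dv\to\infty$, contradicting \eqref{eq.contra}.
\end{proof}

\end{document}
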